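\documentclass[a4paper,12pt]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,boxedminipage}
\usepackage[skip=8pt plus1pt, indent=10pt]{parskip}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\qm}{q_{\max}}
\newcommand{\qad}{q_{\mathrm{ad}}}
\newcommand{\dx}{\,\mathrm{d}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{assumption}[definition]{Assumption}
\theoremstyle{plain}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\numberwithin{equation}{section}

\title{Occupancy-based access pricing: absence of sustained oscillations\\ and the limit of fairness under self-recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

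\begin{document}
\maketitle

\begin{abstract}
Prices that fall under heavy congestion have been proposed to keep price-sensitive users from being displaced by price-insensitive ones. For several user classes, the existing analysis guarantees a return to an attractor after a burst of demand, but not to an equilibrium. We show that this difficulty disappears if the price is computed from the total number of users present, whether waiting or in service. In every monotone flow network whose inflows decrease and whose outflows increase with a common price, and for every locally Lipschitz price function of total occupancy, monotone or not, each bounded trajectory approaches the set of equilibria. For any two different weights on the queues, this fails in some network. For the multi-class access queue we deduce that, under a drain condition, global recovery holds exactly when a scalar equation has a single root. Finally, for dropout rates that are asymptotically linear at low prices and price-sensitive demand above capacity, we determine the supremum of the service share that these users can keep during a sustained inelastic overload, among all recovering rules that price a monotone congestion index without memory. It is approached by prices inversely proportional to the occupancy.
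\end{abstract}

\section{Introduction}

Surge pricing regulates access to a shared resource by raising the price when queues grow. When some users ignore the price, the whole adjustment falls on the others. If the unresponsive users alone overload the resource, the responsive ones are excluded and the congestion remains. Removing the price restores equal access, but it also attracts a backlog of responsive users that can outlast the original burst. An operator who cannot tell the classes apart therefore needs a rule that is fair during the burst and that recovers on its own afterwards.

King, Wirth, Hamedmoghadam, Cassandras and Shorten \cite{king} proposed such a rule, building on an idea from TCP congestion control \cite{budzisz}. Their price first rises and then falls with the length of the service queue, and admission is capped at a suitable queue length. For one responsive class they prove recovery to the desired equilibrium by the Poincar\'e--Bendixson theorem. For several classes, under an additional assumption on every class, they prove convergence to a compact invariant set of measure zero. The subsequent paper \cite{chen} enforces capacity and fairness constraints by online optimization, provided that the optimization problem remains feasible. Two questions are left unanswered by these papers. Can a non-monotonic price be made to settle whatever the composition of the population? And how much fairness is compatible with recovery?

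We answer both questions. The only change to the mechanism is that the price is a function of the \emph{total occupancy}, the number of users who are waiting or in service. This requires no information about classes; the same aggregate measurements are used in \cite{chen}. Our results are the following.
\begin{itemize}
\item In a monotone flow network under occupancy pricing, the limit set of every bounded trajectory consists of equilibria (Theorem~\ref{thm:main}). Beyond local Lipschitz continuity, nothing is assumed about the price function, and there is no condition on the size or topology of the network.
\item In the model of \cite{king}, with any number of classes and arbitrary nondecreasing sensitivities, an occupancy price that drains large backlogs is globally stabilizing if and only if it has one equilibrium (Theorem~\ref{thm:recovery}). In particular, the design of \cite{king} can be converted into one that makes its desired equilibrium globally asymptotically stable (Corollary~\ref{cor:convert}).
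\item Suppose that responsive and unresponsive demand each exceed capacity, and that dropout rates are asymptotically linear at low prices. We compute the supremum of the long-run share of responsive users over all recovering rules that price a monotone congestion index without memory (Theorem~\ref{thm:fair}). Prices that stay bounded away from zero under congestion give them share zero.
\end{itemize}
We make no claim about convergence when the price is a function of the service queue alone.

Monotone flow networks without price feedback are well understood. They are $\ell^1$-nonexpansive and do not oscillate \cite{maeda,cls,lcrs,como}; see also \cite{crandall}. Monotone price functions can also be treated with existing tools. A decreasing function of occupancy gives a cooperative closed loop \cite{smith}. An increasing one gives a cooperative system with a first integral \cite{mierczynski} once a pool of absent users is adjoined, as in the ribosome model of \cite{raveh}. These two reductions use different orders, and neither applies to a price that both rises and falls.

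Our proof uses one Lyapunov function for each price level, built from the equilibrium that the network would have at that level. Comparing a solution with a whole family of steady states is an idea from scalar conservation laws \cite{kruzhkov,audusse}. Here it yields a circulation inequality between price and occupancy. Angeli \cite{angeli} showed that input-output properties of this type lead to convergence in feedback loops. What we add is that every monotone flow network has such a property with total occupancy as its output, and that no strictness or irreducibility hypothesis is needed to exploit it.

Section~\ref{sec:model} describes the model. Section~\ref{sec:networks} proves the result for networks and shows that it requires equal weights. Section~\ref{sec:recovery} treats recovery in the access queue, and Section~\ref{sec:fair} treats fairness. Section~\ref{sec:interpretation} discusses the consequences for design.

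\section{Pricing system model}
\label{sec:model}

Inequalities between vectors and the positive part $x^+$ are understood componentwise, and $\|\cdot\|$ is the $\ell^1$-norm. A solution is \emph{complete} if it is defined for all $t\in\R$.

\subsection{The access queue}

We use the model of \cite{king}. Users of class $i$ arrive at rate $K_i\ge0$ and join a waiting queue of length $R_i$. At price $p$ they drop out at rate $f_i(p)$. They are admitted at rate $\alpha(q)$ to a service queue of length $q$, which is served at rate $\mu(q)$. With $R=\sum_{i=1}^nR_i$, the dynamics are
\begin{subequations}\label{eq:access}
\begin{align}
\dot R_i&=K_i-f_i(p)R_i-\alpha(q)R_i,\qquad i=1,\dots,n,\\
\dot q&=\alpha(q)R-\mu(q).
\end{align}
\end{subequations}
A class with $f_i\equiv0$ is \emph{unresponsive}. The state is $x=(R_1,\dots,R_n,q)\in\R_+^n\times[0,\qm]$.

\begin{assumption}\label{ass:access}
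The functions $f_i:\R_+\to\R_+$ are locally Lipschitz and nondecreasing. The functions $\alpha,\mu:[0,\qm]\to\R_+$ are Lipschitz, $\alpha$ is strictly decreasing with $\alpha(\qm)=0$, and $\mu$ is nondecreasing with $\mu(0)=0$ and $\mu^*:=\mu(\qm)>0$.
\end{assumption}

This assumption is in force whenever we discuss \eqref{eq:access}. Since $\dot q=-\mu^*$ at $q=\qm$, every solution has $q(t)<\qm$ for $t>0$.

\subsection{The pricing rule}

The operator observes $R$ and $q$, but not the individual $R_i$.

\begin{definition}
An \emph{index rule} is a feedback $p=P(\sigma(R,q))$, where $P:\R_+\to\R_+$ and $\sigma:\R_+\times[0,\qm]\to\R_+$ are locally Lipschitz and $\sigma$ is nondecreasing in both arguments. It is an \emph{occupancy rule} if $\sigma(R,q)=R+q$. A rule \emph{recovers}, for given $K_i$ and $f_i$, if one equilibrium of \eqref{eq:access} attracts all solutions.
\end{definition}

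The function $P$ need not be monotone. The prices in \cite{king} correspond to $\sigma=q$. Recovery means that normal operation resumes from any state that a burst may leave behind.

\subsection{Monotone flow networks}

Our first result holds for a much larger class of systems. Let $X\subset\R^m_+$ be a product of intervals, each of the form $[0,\infty)$ or $[0,b_k]$, and consider $\dot x=F(x,p)$ on $X$.

\begin{assumption}\label{ass:net}
The map $F:X\times\R_+\to\R^m$ is locally Lipschitz, and
\begin{enumerate}[(i)]
\item $F_k\ge0$ where $x_k=0$, and $F_k\le0$ where $x_k=b_k$;
\item $F_k$ is nondecreasing in $x_j$ for $j\ne k$;
\item $\sum_kF_k$ is nonincreasing in every $x_j$;
\item every $F_k$ is nonincreasing in $p$.
\end{enumerate}
\end{assumption}

We call such a system a \emph{monotone flow network}. Its occupancy is $N(x)=\sum_kx_k$. For a locally Lipschitz $P:\R_+\to\R_+$, the closed loop is
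\begin{equation}\label{eq:closed}
\dot x=F\big(x,P(N(x))\big).
\end{equation}
By (i), $X$ is forward invariant. By (iii) and (iv), $\dot N\le\sum_kF_k(0,0)$, so solutions exist for all $t\ge0$.

The access queue \eqref{eq:access} satisfies Assumption~\ref{ass:net}. Indeed, $\dot R_i$ is nondecreasing in $q$ and nonincreasing in $p$, $\dot q$ is nondecreasing in each $R_i$, and the right-hand sides add up to $\sum_i(K_i-f_i(p)R_i)-\mu(q)$.

\begin{remark}\textbf{Scope of the model.}
Assumption~\ref{ass:net} holds for
\[
F_k(x,p)=a_k(x_k,p)-d_k(x_k,p)+\sum_{j\ne k}\big(\phi_{jk}(x_j,x_k)-\phi_{kj}(x_k,x_j)\big)
\]
with nonnegative, locally Lipschitz flows of the following kind. Arrivals $a_k$ are nonincreasing and departures $d_k$ are nondecreasing in both arguments. Transfers $\phi_{jk}$ are nondecreasing in $x_j$ and nonincreasing in $x_k$. Nothing leaves an empty queue or enters a full one. This allows several resources, class-dependent admission, multi-stage service, rework loops and blocking. It does not allow the price to act on transfers inside the network.
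\end{remark}

\section{Occupancy pricing in flow networks}
\label{sec:networks}

Assumption~\ref{ass:net} holds throughout this section. We start with the $\ell^1$-contraction principle (compare \cite{cls,lcrs}), in a form that allows different prices and approximate solutions.

\begin{lemma}\label{lem:compare}
Let $x,y$ be absolutely continuous curves in $X$, and let $p,c$ be nonnegative functions of time. For almost every $t$ with $p(t)\ge c(t)$,
\begin{equation}\label{eq:compare}
\frac{\mathrm d}{\mathrm dt}\|(x-y)^+\|\le\big\|(\dot x-F(x,p))^+\big\|+\big\|(F(y,c)-\dot y)^+\big\|.
\end{equation}
In particular, at a constant price the flow is order preserving and $\ell^1$-nonexpansive.
\end{lemma}

\begin{proof}
Almost everywhere, the left side equals $\sum_{k\in I}(\dot x_k-\dot y_k)$, where $I=\{k:x_k>y_k\}$. Let $z=\max(x,y)$. For $k\in I$, conditions (iv) and (ii) give $F_k(x,p)\le F_k(x,c)\le F_k(z,c)$. For $k\notin I$, condition (ii) gives $F_k(z,c)\ge F_k(y,c)$. Hence, by (iii),
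\[
\sum_{k\in I}\big(F_k(x,p)-F_k(y,c)\big)\le\sum_{k=1}^m\big(F_k(z,c)-F_k(y,c)\big)\le0,
\]
and \eqref{eq:compare} follows.
\end{proof}

\subsection{A Lyapunov function for each price level}

Let $c\ge0$ and $e\in X$ satisfy $F(e,c)=0$. Thus $e$ is an equilibrium at the constant price $c$; it need not be an equilibrium of \eqref{eq:closed}. Define the surplus and the deficit relative to $e$ by
\[
A(x)=\|(x-e)^+\|,\qquad B(x)=\|(e-x)^+\|.
\]
The surplus cannot grow while the price is at least $c$, and the deficit cannot grow while it is at most $c$. Moreover,
\begin{equation}\label{eq:AB}
A(x)-B(x)=N(x)-N(e),
\end{equation}
so their difference depends only on the quantity that determines the price. This allows the two functions to be joined continuously. Let $E\subset\R_+$ be either of the sets $\{P>c\}$ and $\{P\ge c\}$, and put
\begin{equation}\label{eq:V}
V(x)=B(x)+\int_0^{N(x)}\mathbf 1_E(u)\dx u .
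\end{equation}
We call the functions $V$ obtained from all such triples $(c,e,E)$ the \emph{level functions}.

\begin{lemma}\label{lem:V}
Along every solution of \eqref{eq:closed}, for almost every $t$,
\begin{equation}\label{eq:Vdot}
\dot V=\dot A\le0\quad\text{if }N\in E,\qquad\qquad \dot V=\dot B\le0\quad\text{if }N\notin E.
\end{equation}
Thus every level function is nonincreasing along solutions.
\end{lemma}

\begin{proof}
The function $V$ is Lipschitz. The substitution rule for bounded Borel integrands gives $\dot V=\dot B+\mathbf 1_E(N)\dot N$ almost everywhere, so the two equalities follow from \eqref{eq:AB}. If $N\in E$, the price is at least $c$, and Lemma~\ref{lem:compare} with $y\equiv e$ gives $\dot A\le0$. If $N\notin E$, the price is at most $c$, and the same lemma with the two curves exchanged gives $\dot B\le0$.
\end{proof}

A single level function may be constant along a nonconstant solution. The next lemma shows that the whole family detects every bounded motion.

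\begin{lemma}\label{lem:rigid}
Suppose that $F(\cdot,c)$ has a zero for every $c\ge0$. If every level function is constant along a bounded complete solution $y$ of \eqref{eq:closed}, then $y$ is an equilibrium.
\end{lemma}

\begin{proof}
\emph{Step 1: the occupancy is constant.} Write $N(t)=N(y(t))$ and $p(t)=P(N(t))$. If $\dot N$ is somewhere nonzero, then by continuity there are $\delta>0$ and a compact interval $J$ of positive length such that
\[
|\dot N(t)|\ge2\delta,\qquad \|F(y(t),p(t))-F(y(t),p(\tau))\|\le\delta\qquad(t,\tau\in J).
\]
Take any $c\in p(J)$ and any zero $e$ of $F(\cdot,c)$. Lemma~\ref{lem:compare}, with both prices equal to $c$, gives
\begin{equation}\label{eq:small}
\dot A\le\delta,\qquad\dot B\le\delta\qquad\text{a.e. on }J.
\end{equation}
If $\dot N>0$ on $J$, choose $c=\max_Jp$ and $E=\{P>c\}$. Then $N\notin E$ on $J$, so $\dot B=\dot V=0$ and $\dot A=\dot N\ge2\delta$. If $\dot N<0$ on $J$, choose $c=\min_Jp$ and $E=\{P\ge c\}$. Then $N\in E$ on $J$, so $\dot A=\dot V=0$ and $\dot B=-\dot N\ge2\delta$. Both cases contradict \eqref{eq:small}. Hence $N(t)\equiv N_0$.

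\emph{Step 2: the solution is constant.} By Step 1, $y$ is an orbit of the semiflow $\psi_t$ at the constant price $c=P(N_0)$. Its $\omega$-limit set contains a minimal nonempty compact invariant set $\Omega$, and $N=N_0$ on $\Omega$. Define $e\in X$ by $e_k=\min_{z\in\Omega}z_k$. Since $\psi_t$ is order preserving and $\psi_t\Omega=\Omega$, we have $\psi_te\le e$. Since $\psi_t$ is nonexpansive, for $z\in\Omega$ we also have
\[
N_0-N(\psi_te)=\|\psi_tz-\psi_te\|\le\|z-e\|=N_0-N(e).
\]
Together these force $\psi_te=e$, so $F(e,c)=0$.

Fix $k$ and a complete orbit $z(t)$ in $\Omega$ with $z_k(0)=e_k$. As $z(t)\ge e$, condition (ii) and Lipschitz continuity give $\dot z_k\ge-L(z_k-e_k)$ for some $L$. Thus $\exp(Lt)(z_k(t)-e_k)$ is nonnegative and nondecreasing, and so it vanishes for $t\le0$. By minimality, the backward limit set of $z$ is $\Omega$. The $k$th coordinate therefore equals $e_k$ throughout $\Omega$. Since $k$ was arbitrary, $\Omega=\{e\}$.

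Now use a level function belonging to this pair $(c,e)$. Both $V$ and $N$ are constant along $y$, hence so is $B$. Since $e$ is a limit point of $y$, this constant is zero. Thus $y(t)\ge e$ and $N(y(t))=N(e)$, which gives $y\equiv e$.
\end{proof}

\noindent\begin{boxedminipage}{\textwidth}
\begin{theorem}\label{thm:main}\textbf{Main Result (flow networks).}
Let Assumption~\ref{ass:net} hold, and let $P:\R_+\to\R_+$ be any locally Lipschitz function.
\begin{enumerate}[(i)]
\item The $\omega$-limit set of every bounded solution of \eqref{eq:closed} consists of equilibria. If the set of equilibria is totally disconnected, for instance finite, every bounded solution converges to an equilibrium.
\item If \eqref{eq:closed} has exactly one equilibrium $x^s$, it has no other bounded complete solution. If, in addition, the solutions starting in each bounded set are uniformly bounded, then $x^s$ is globally asymptotically stable.
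\end{enumerate}
\end{theorem}
\end{boxedminipage}

\begin{proof}
At low prices the network may have no equilibrium, so we first arrange the hypothesis of Lemma~\ref{lem:rigid}. Given a bounded solution, choose $M$ larger than all its coordinates at all times, and replace $F_k$ by $F_k-(x_k-M)^+$. This preserves Assumption~\ref{ass:net} and leaves the field unchanged near the closure of the solution. At any constant price, the modified system satisfies
\[
\dot N\le\sum_kF_k(0,0)+mM-N .
\]
For large $C$, the compact convex set $\{x\in X:N(x)\le C\}$ is therefore forward invariant. By Brouwer's theorem it contains an equilibrium. We use the level functions of the modified field.

(i) Each level function is continuous and, by Lemma~\ref{lem:V}, monotone along the solution. It is thus constant on the $\omega$-limit set. Through every point of this set passes a complete solution contained in it, and by Lemma~\ref{lem:rigid} that solution is an equilibrium. The second claim follows because the $\omega$-limit set is connected.

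(ii) Let $y$ be a bounded complete solution. The argument in (i) applies to its forward and backward limit sets, so both equal $\{x^s\}$. Each level function then has the same limit along $y$ at $\pm\infty$. Being monotone, it is constant, and Lemma~\ref{lem:rigid} gives $y\equiv x^s$.

Under the additional hypothesis, (i) shows that $x^s$ attracts all solutions. If it were unstable, there would be $\varepsilon>0$, solutions $x^j$ with $x^j(0)\to x^s$, and times $t_j$ with $\|x^j(t_j)-x^s\|=\varepsilon$. Continuous dependence forces $t_j\to\infty$. By the Arzel\`a--Ascoli theorem, a subsequence of $x^j(t_j+\cdot)$ converges locally uniformly to a bounded complete solution other than $x^s$. This is impossible.
\end{proof}

\begin{remark}\textbf{Boundedness.}
Suppose the network has an equilibrium at some constant price $c$, and $P(N)\ge c$ for all large $N$. The level function with $E=\{P\ge c\}$ then has bounded sublevel sets, so both boundedness hypotheses of Theorem~\ref{thm:main} hold. Prices that tend to zero need a separate argument, given for the access queue in Lemma~\ref{lem:bounded}.
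\end{remark}

\subsection{Unequal weights}

An operator might prefer to count users in some queues more heavily than in others. Theorem~\ref{thm:main} does not survive this change, however close the weights are. The example below uses the secant condition familiar from cyclic feedback systems \cite{thron}.

\begin{proposition}\label{prop:weights}
Let $0\le w_1<w_2$. There are a monotone flow network with $2\ell$ queues, where $\ell$ depends on $w_1,w_2$, and a smooth increasing price function of
\[
\sigma=w_1(x_1+\dots+x_\ell)+w_2(x_{\ell+1}+\dots+x_{2\ell})
\]
such that the closed loop has one equilibrium, all solutions are bounded, and the solution fails to converge for almost every initial state.
\end{proposition}

\begin{proof}
Consider the line of queues
\[
\dot x_1=2-(1+p)x_1,\qquad\dot x_k=x_{k-1}-x_k\quad(2\le k\le2\ell),
\]
with $p=\exp\big(\gamma(\sigma-\ell w_1-\ell w_2)\big)$ and $\gamma>0$. The cubes $[0,b]^{2\ell}$ with $b\ge2$ are forward invariant. At an equilibrium all coordinates equal $2/(1+p)$. Since the price is increasing, the only equilibrium is $(1,\dots,1)$. The eigenvalues of the linearization there are the numbers $z-1$ with
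\[
(z+1)z^{2\ell-1}+\gamma\,(w_1z^\ell+w_2)(1+z+\dots+z^{\ell-1})=0 .
\]
If $w_1>0$, choose $\ell\ge3$ with $(w_2/w_1)\cos^\ell(\pi/\ell)>1$. By Rouch\'e's theorem, as $\gamma\to\infty$ one root tends to $(w_2/w_1)^{1/\ell}\exp(\mathrm i\pi/\ell)$, whose real part exceeds $1$. If $w_1=0$, take $\ell=2$ and substitute $z=(\gamma w_2)^{1/3}u$. After normalization the equation tends to $u^4+u=0$, so one root has $u\to\exp(\mathrm i\pi/3)$. In both cases there is an eigenvalue with positive real part for large $\gamma$. By the center-stable manifold theorem \cite{shub}, every convergent solution eventually lies in a fixed manifold of positive codimension. The corresponding initial states form a null set.
\end{proof}

\section{Recovery with multiple user classes}
\label{sec:recovery}

We return to the access queue and write $F$ for the right-hand side of \eqref{eq:access}.

\subsection{Equilibria}

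For $0\le q<\qm$ let
\[
\eta(q)=\frac{\mu(q)}{\alpha(q)},\qquad\nu(q)=q+\eta(q).
\]
Then $\dot q=\alpha(q)(R-\eta(q))$, and $\nu(q)$ is the occupancy when the service queue is stationary at length $q$. The map $\nu$ is an increasing bijection from $[0,\qm)$ onto $\R_+$. Its inverse $Q$ is Lipschitz with constant $1$. For $0\le v<\qm$ and $c\ge0$ define
\begin{align*}
e(v,c)&=\Big(\frac{K_1}{\alpha(v)+f_1(c)},\dots,\frac{K_n}{\alpha(v)+f_n(c)},\,v\Big),\\
G(v,c)&=\sum_{i=1}^n\frac{K_i\,\alpha(v)}{\alpha(v)+f_i(c)}-\mu(v).
\end{align*}
The excess demand $G$ is nonincreasing in both arguments, and
\begin{equation}\label{eq:e}
F(e(v,c),c)=(0,\dots,0,G(v,c)),\qquad\sum_{i=1}^ne_i(v,c)=\eta(v)+\frac{G(v,c)}{\alpha(v)} .
\end{equation}
To an index rule we associate its \emph{tariff} $\pi$ and the function $h$, given on $[0,\qm)$ by
\begin{equation}\label{eq:h}
\pi(q)=P\big(\sigma(\eta(q),q)\big),\qquad h(q)=G(q,\pi(q)).
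\end{equation}
By \eqref{eq:e}, the equilibria of the closed loop are exactly the points $e(q,\pi(q))$ with $h(q)=0$. Rules with the same tariff thus have the same equilibria for every population. Every tariff is realized by an occupancy rule, namely $P=\pi\circ Q$.

Since $\sigma$ is continuous and monotone, the intermediate value theorem gives
\begin{equation}\label{eq:ivt}
(\eta(u),u)\le(R,q)\le(\eta(v),v)\quad\Longrightarrow\quad P(\sigma(R,q))=\pi(\xi)\ \text{ for some }\xi\in[u,v].
\end{equation}
If $q<\qm$, the upper bound holds for all $v$ close to $\qm$.

\begin{lemma}\label{lem:necessary}
If an index rule recovers, then $h$ has exactly one zero $q^s$, and $h<0$ on $(q^s,\qm)$.
\end{lemma}

\begin{proof}
A recovering rule has one equilibrium, so $h$ has one zero $q^s$ and constant sign on $(q^s,\qm)$. Suppose that this sign is positive. Fix $u\in(q^s,\qm)$ and start from $q(0)=u$, $R_i(0)=K_i/\alpha(u)$. Since $h(u)>0$, we have $R(0)>\eta(u)$. As long as $R\ge\eta(u)$, the equation for $q$ gives $q\ge u$.

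Suppose that $R$ first equals $\eta(u)$ at a finite time $T$. Let $c$ be the largest price charged on $[0,T]$. By \eqref{eq:ivt}, $c=\pi(\xi)$ for some $\xi\ge u$, so $G(u,c)\ge h(\xi)>0$. The point $e=e(u,c)$ satisfies $e\le x(0)$ and $F(e,c)\ge0$. By Lemma~\ref{lem:compare}, $\|(e-x)^+\|$ is nonincreasing on $[0,T]$, so $x(T)\ge e$. Then \eqref{eq:e} gives $R(T)>\eta(u)$, a contradiction. Hence $q(t)\ge u>q^s$ for all $t$, and the rule does not recover.
\end{proof}

\subsection{Global recovery}

Lemma~\ref{lem:necessary} shows that recovery requires $h<0$ near $\qm$. We ask for this with a margin:
\begin{equation}\label{eq:drain}
\limsup_{q\to\qm}h(q)<0 .
\end{equation}
We call \eqref{eq:drain} the \emph{drain condition}. By a \emph{fading burst} we mean that the arrival rates are replaced by nonnegative, bounded, measurable functions $K_i(t)$ with $K_i(t)\to K_i$. The function $h$ always refers to the nominal rates $K_i$.

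\begin{lemma}\label{lem:bounded}
Consider an occupancy rule satisfying \eqref{eq:drain}. At the nominal rates, the solutions starting in a bounded set are uniformly bounded. Under a fading burst, every solution is bounded.
\end{lemma}

\begin{proof}
Choose $\delta>0$ and $q_1\in(0,\qm)$ with $h\le-2\delta$ on $[q_1,\qm)$. Choose $t_0$ such that $K_i(t)\le K_i+\delta/n$ for $t\ge t_0$; at the nominal rates take $t_0=0$. Let $\bar F,\bar e,\bar G$ be $F,e,G$ with the rates $K_i+\delta/n$. Then $\bar G\le G+\delta$, and $\dot x\le\bar F(x,p)$ for $t\ge t_0$. Put $N_1=\max\{\nu(q_1),N(x(t_0))\}$.

Suppose the occupancy reaches a level $\nu(v)>N_1$, for the first time after $t_0$ at $t_2$. Let $t_1\in[t_0,t_2)$ be the last earlier time at which it equals $N_1$. The smallest price $c$ charged on $[t_1,t_2]$ is $\pi(\xi)$ for some $\xi\in[q_1,v]$. Hence $\bar G(v,c)\le h(\xi)+\delta\le-\delta$. By \eqref{eq:e}, the point $\bar e=\bar e(v,c)$ satisfies
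\[
\bar F(\bar e,c)\le0,\qquad N(\bar e)\le\nu(v)-\delta/\alpha(v).
\]
By Lemma~\ref{lem:compare} applied to $\bar F$, the quantity $\|(x-\bar e)^+\|$ is nonincreasing on $[t_1,t_2]$. It is at most $N_1$ at $t_1$, so
\[
\nu(v)=N(x(t_2))\le N(\bar e)+N_1\le\nu(v)-\delta/\alpha(v)+N_1 .
\]
Thus $\alpha(v)\ge\delta/N_1$. It follows that $N(x(t))\le\max\{N_1,\ \qm+\mu^*N_1/\delta\}$ for all $t\ge t_0$.
\end{proof}

\noindent\begin{boxedminipage}{\textwidth}
\begin{theorem}\label{thm:recovery}\textbf{Main Result (recovery).}
Let Assumption~\ref{ass:access} hold, and consider \eqref{eq:access} with any number of classes under an occupancy rule satisfying the drain condition \eqref{eq:drain}.
\begin{enumerate}[(i)]
\item If $h$ does not vanish identically on any open interval, every solution converges to an equilibrium.
\item The rule recovers if and only if $h$ has exactly one zero. In that case the equilibrium $x^s$ is globally asymptotically stable, and every solution under every fading burst converges to $x^s$.
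\end{enumerate}
\end{theorem}
\end{boxedminipage}

\begin{proof}
(i) By Lemma~\ref{lem:bounded} and Theorem~\ref{thm:main}, each $\omega$-limit set is a nonempty connected set of equilibria. Its projection on the $q$-axis is a connected set of zeros of $h$, hence a point. An equilibrium is determined by its $q$-coordinate.

(ii) Uniqueness of the zero is clearly necessary. If it holds, Lemma~\ref{lem:bounded} and Theorem~\ref{thm:main}\,(ii) give global asymptotic stability. Let $x$ be a solution under a fading burst, and let $t_j\to\infty$. Since $x$ is bounded, a subsequence of $x(t_j+\cdot)$ converges locally uniformly to a bounded complete solution of the nominal system. By Theorem~\ref{thm:main}\,(ii), this solution is $x^s$. As the sequence was arbitrary, $x(t)\to x^s$.
\end{proof}

The multi-class design in \cite[Section~4]{king} uses a price $p_0(q)$ for which $G(q,p_0(q))$ has exactly two zeros $q^s<q^u$ and is negative between them. It can be converted as follows.

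\begin{corollary}\label{cor:convert}
Let Assumption~\ref{ass:access} hold, let $p_0$ be a locally Lipschitz price with this property, and let $\qad\in(q^s,q^u)$. Under the occupancy rule
\[
P(N)=p_0\big(\min\{Q(N),\qad\}\big),
\]
the point $x^s=e(q^s,p_0(q^s))$ is globally asymptotically stable and attracts all solutions under fading bursts.
\end{corollary}

\begin{proof}
On $[0,\qad]$ the tariff is $p_0$, so $q^s$ is the only zero of $h$ there. For $q\ge\qad$ we have $h(q)=G(q,p_0(\qad))\le h(\qad)<0$. Apply Theorem~\ref{thm:recovery}.
\end{proof}

The function $Q$ depends only on $\alpha$ and $\mu$, so the conversion uses no further information about the users. The admission cap and the class-by-class minimality assumption of \cite{king} are not needed.

\section{Fairness during a sustained burst}
\label{sec:fair}

We now ask how much service a recovering rule can leave to responsive users while unresponsive users overload the resource.

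\begin{assumption}\label{ass:fair}
Class $n$ is unresponsive and nominally absent: $f_n\equiv0$ and $K_n=0$. For $i<n$ we have $K_i>0$, $f_i(0)=0$, and the derivative $r_i=f_i'(0)$ exists and is positive. Moreover $K_R:=\sum_{i<n}K_i>\mu^*$.
\end{assumption}

In a \emph{sustained burst}, class $n$ arrives at a constant rate $K_U>\mu^*$ for all $t\ge0$, and the other rates are unchanged. Recovery and $h$ still refer to the nominal rates. Let
\[
S_i(t)=\frac1{\mu^*t}\int_0^t\alpha(q(\tau))R_i(\tau)\dx\tau,\qquad S(t)=\sum_{i<n}S_i(t).
\]
These are the shares of capacity obtained up to time $t$ by class $i$ and by all responsive users.

Define $\theta^*>0$ and, for $\theta\ge0$, the number $\Gamma(\theta)>K_U$ as the unique solutions of
\begin{equation}\label{eq:theta}
\sum_{i<n}\frac{K_i}{\mu^*+r_i\theta^*}=1,\qquad\qquad\sum_{i<n}\frac{K_i}{\Gamma(\theta)+r_i\theta}+\frac{K_U}{\Gamma(\theta)}=1 .
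\end{equation}
Set
\begin{equation}\label{eq:shares}
s_i(\theta)=\frac{K_i}{\Gamma(\theta)+r_i\theta}\quad(i<n),\qquad s_n(\theta)=\frac{K_U}{\Gamma(\theta)},\qquad s(\theta)=1-s_n(\theta).
\end{equation}
The function $\Gamma$ is continuous and decreases strictly from $K_R+K_U$ to the limit $K_U$. So $s$ decreases from the proportional share $K_R/(K_R+K_U)$ to the limit zero. Finally, put
\[
Y(\theta)=\Gamma(\theta)-\mu^*>0,\qquad\kappa(\theta)=\theta/Y(\theta).
\]
The map $\kappa$ is an increasing homeomorphism of $\R_+$.

We first relate the growth of the queues to the decay of the price in time.

\begin{lemma}\label{lem:growth}
Let Assumption~\ref{ass:fair} hold, and consider a solution during a sustained burst with a continuous price $p(t)$. For $\theta>0$ and $i=1,\dots,n$:
\begin{enumerate}[(i)]
\item if $\liminf_{t\to\infty}tp(t)\ge\kappa(\theta)$, then $\limsup_{t\to\infty}R_i(t)/t\le Y(\theta)s_i(\theta)$;
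\item if $\limsup_{t\to\infty}tp(t)\le\kappa(\theta)$, then $\liminf_{t\to\infty}R_i(t)/t\ge Y(\theta)s_i(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By continuity in $\theta$, we may assume that $p(t)\ge\kappa/t$ for all large $t$ in (i), and $p(t)\le\kappa/t$ for all large $t$ in (ii). Let $F$ now denote the field during the burst. For large $t$ define a curve $z$ by $z_i(t)=Ys_it$ for $i\le n$, with last coordinate $\zeta$ piecewise linear and $\alpha(\zeta(j))=\mu^*/(Yj)$ at integers $j$. Then $\zeta$ increases to $\qm$, so $\dot\zeta$ is integrable, and $t\alpha(\zeta(t))\to\mu^*/Y$. For $i<n$,
\[
F_i(z,\kappa/t)-\dot z_i\ \longrightarrow\ K_i-(r_i\theta+\mu^*+Y)s_i=0 .
\]
The same holds for $i=n$, with $K_U$ and $0$ in place of $K_i$ and $r_i$. Since $\sum_{i\le n}s_i=1$, we also have $F_{n+1}(z,\kappa/t)=\alpha(\zeta)Yt-\mu(\zeta)\to0$. The integral of $\|\dot z-F(z,\kappa/t)\|$ up to time $t$ is therefore $o(t)$. Lemma~\ref{lem:compare} gives $\|(x-z)^+\|=o(t)$ in case (i) and $\|(z-x)^+\|=o(t)$ in case (ii).
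\end{proof}

The next lemma closes the loop.

\begin{lemma}\label{lem:loop}
Let Assumption~\ref{ass:fair} hold, and let an index rule satisfy $\liminf_{q\to\qm}\nu(q)\pi(q)\ge\theta>0$. Then every solution during a sustained burst satisfies
\[
\liminf_{t\to\infty}tp(t)\ge\kappa(\theta),\qquad\limsup_{t\to\infty}S(t)\le s(\theta).
\]
\end{lemma}

\begin{proof}
We have $\dot R_n+\dot q\ge K_U-\mu^*>0$ and $\dot R\le K_R+K_U$. Hence
\begin{equation}\label{eq:Y}
0<Y_-:=\liminf_{t\to\infty}\frac{R(t)}t\le Y_+:=\limsup_{t\to\infty}\frac{R(t)}t<\infty .
\end{equation}
In particular $R\to\infty$, and the equation for $q$ then gives $q\to\qm$.

Fix $Z>Y_+$ and let $v(t)=Q(Zt)$, which increases to $\qm$. There is $t_0>0$ such that $R(t)\le Zt-\qm\le\eta(v(t))$ for $t\ge t_0$. On $[t_0,t]$ we thus have $\dot q\le0$ whenever $q\ge v(t)$, so $q(t)\le\max\{q(t_0),v(t)\}$. Since $q(t_0)<\qm$, for every fixed $u<\qm$ and all large $t$,
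\[
(\eta(u),u)\le(R(t),q(t))\le(\eta(v(t)),v(t)).
\]
By \eqref{eq:ivt}, $p(t)=\pi(\xi)$ for some $\xi\ge u$ with $\nu(\xi)\le Zt$, so $tp(t)\ge\nu(\xi)\pi(\xi)/Z$. Letting $u\to\qm$ and $Z\to Y_+$ yields $\liminf tp(t)\ge\theta/Y_+$.

Define $\theta'>0$ by $\kappa(\theta')=\theta/Y_+$. Summing Lemma~\ref{lem:growth}\,(i) over all classes gives $Y_+\le Y(\theta')$. Hence $\theta=\kappa(\theta')Y_+\le\theta'$, which proves the first claim.

Lemma~\ref{lem:growth}\,(i) now applies with $\theta$. Since $\mu^*tS_n(t)=K_Ut-R_n(t)+R_n(0)$, we obtain
\[
\liminf_{t\to\infty}S_n(t)\ge\frac{K_U-Y(\theta)s_n(\theta)}{\mu^*}=s_n(\theta).
\]
Total admissions up to time $t$ are at most $\mu^*t+\qm$. The second claim follows.
\end{proof}

\noindent\begin{boxedminipage}{\textwidth}
\begin{theorem}\label{thm:fair}\textbf{Main Result (fairness).}
Let Assumptions~\ref{ass:access} and~\ref{ass:fair} hold. The following statements hold for every sustained burst and every initial state.
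\begin{enumerate}[(i)]
\item Under every recovering index rule, $\limsup_{t\to\infty}S(t)\le s(\theta^*)$.
\item Under every occupancy rule with $NP(N)\to\theta\in(0,\infty)$, we have $S_i(t)\to s_i(\theta)$ for each class $i<n$. For every $\theta>\theta^*$ there is such a rule that recovers.
\item Under every index rule with $\nu(q)\pi(q)\to\infty$ as $q\to\qm$, we have $S(t)\to0$.
\end{enumerate}
In particular, the supremum of the long-run responsive share over all recovering index rules is $s(\theta^*)$.
\end{theorem}
\end{boxedminipage}

\begin{proof}
As $q\to\qm$ we have $\nu(q)\alpha(q)\to\mu^*$. Thus, if $q_j\to\qm$ and $\nu(q_j)c_j\to\theta<\infty$, then
\begin{equation}\label{eq:Glimit}
G(q_j,c_j)\ \longrightarrow\ \mu^*\Big(\sum_{i<n}\frac{K_i}{\mu^*+r_i\theta}-1\Big).
\end{equation}
This limit is positive for $\theta<\theta^*$ and negative for $\theta>\theta^*$.

(i) By Lemma~\ref{lem:necessary}, $h<0$ near $\qm$. So \eqref{eq:Glimit} implies $\liminf_{q\to\qm}\nu(q)\pi(q)\ge\theta^*$, and Lemma~\ref{lem:loop} applies.

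(ii) Lemma~\ref{lem:loop} gives $\liminf tp(t)\ge\kappa(\theta)$. By \eqref{eq:Y}, $\limsup tp(t)=\theta/Y_-$, which we write as $\kappa(\theta')$. Summing Lemma~\ref{lem:growth}\,(ii) gives $Y_-\ge Y(\theta')$, so $\theta=\kappa(\theta')Y_-\ge\theta'$. Hence $tp(t)\to\kappa(\theta)$, and Lemma~\ref{lem:growth} gives $R_i(t)/t\to Ys_i$. The dropout flow $f_i(p)R_i$ then tends to $r_i\theta s_i$. Integrating the equation for $R_i$, we get
\[
\mu^*S_i(t)\ \longrightarrow\ K_i-(r_i\theta+Y)s_i=\mu^*s_i .
\]

Now let $\theta>\theta^*$. Take any locally Lipschitz nondecreasing $P_0$ that is positive on $(0,\infty)$. Its function $h$ is strictly decreasing, positive at $0$, and tends to $-\mu^*$. So it has a single zero $q^s$. By \eqref{eq:Glimit} we can choose $\delta>0$ and $N_1>\nu(q^s)$ such that $P_0(N_1)\ge\theta/N_1$ and $G(Q(N),\theta/N)\le-\delta$ for all $N\ge N_1$. Define
\begin{equation}\label{eq:design}
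P(N)=\begin{cases}P_0(N),&N\le N_1,\\ \max\{\theta/N,\ P_0(N_1)-(N-N_1)\},&N\ge N_1.\end{cases}
\end{equation}
Then $P(N)=\theta/N$ for large $N$, and $h(q)\le-\delta$ whenever $\nu(q)\ge N_1$. Thus $q^s$ is the only zero of $h$ and \eqref{eq:drain} holds. By Theorem~\ref{thm:recovery}, the rule recovers.

(iii) Apply Lemma~\ref{lem:loop} and let $\theta\to\infty$.

The last assertion follows from (i), (ii) and the continuity of $s$.
\end{proof}

\section{Interpretation of main results}
\label{sec:interpretation}

Theorems~\ref{thm:main} and~\ref{thm:recovery} reduce the design of a self-recovering price to a static problem. The operator chooses a tariff that drains large backlogs and has one equilibrium, and charges it as a function of occupancy. No further condition on the dynamics has to be checked.

Theorem~\ref{thm:fair} identifies the rate at which the price should fall. A user who joins a backlog of size $N$ is admitted at a rate of about $\mu^*/N$. A price of order $1/N$ makes the dropout rate comparable to the admission rate. A price of larger order excludes responsive users during a long overload, and one of smaller order prevents recovery. The rule \eqref{eq:design} has this decay and still agrees with a prescribed surge price $P_0$ in normal operation. Neither the rule nor the threshold $\theta^*$ depends on the burst rate $K_U$.

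The bound $s(\theta^*)$ does not depend on the admission function. As an example, take one responsive class with $K_1=K_U=4$ and $\mu^*=3$. Then $r_1\theta^*=1$, and
\[
s(\theta^*)=\tfrac12\big(9-\sqrt{65}\big)\approx0.469 .
\]
The proportional share is $0.5$, and surge pricing gives $0$. The gain comes with a longer wait: the backlog grows at rate $\Gamma(\theta)-\mu^*$, compared with the unavoidable rate $K_U-\mu^*$.

\begin{remark}\textbf{Prices bounded away from zero.}
Theorem~\ref{thm:fair}\,(iii) covers the saturated price of \cite[Section~6]{king}. The capped admission policy of \cite[Section~4]{king} lies outside \eqref{eq:access}, but has the same limit. During a sustained burst its price settles at $p_0(\qad)>0$. The responsive queues then stay bounded while $R_n\to\infty$, so their admission shares $R_i/R$ tend to zero. In a sustained overload, the protection offered by these two designs is therefore temporary.
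\end{remark}

\begin{remark}\textbf{What the operator must know.}
Suppose that $f_i(p)=r_ip$ and that $\mu$ is strictly increasing until it reaches $\mu^*$, as in \cite{king}. For $\beta,\theta>0$, consider the occupancy rule with tariff
\[
\pi(q)=\min\{\beta q,\ \theta\alpha(q)/\mu^*\}.
\]
Here $h=\sum_{i<n}K_i/(1+r_i\pi/\alpha)-\mu$. It is strictly decreasing on the rising branch. If $\theta>\theta^*$, it equals $C-\mu(q)$ on the falling branch, with a constant $C<\mu^*$. So $h$ has one zero, \eqref{eq:drain} holds, and $\nu\pi\to\theta$. This single rule recovers, and yields the shares \eqref{eq:shares}, for every linear population that satisfies Assumption~\ref{ass:fair} and has $\theta^*<\theta$.

Some upper bound on $\theta^*$ is indispensable. For one responsive class, $\theta^*=(K_1-\mu^*)/r_1$ can be arbitrarily large. By the proof of Theorem~\ref{thm:fair}\,(i), an index rule that recovers for all such populations has $\nu\pi\to\infty$. By part (iii), it gives responsive users share zero in every sustained burst.
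\end{remark}

\section{Conclusions}

A price that depends on total occupancy cannot sustain a bounded oscillation in a monotone flow network, whatever its shape. For the multi-class access queue this gives a scalar test for global recovery and, under Assumption~\ref{ass:fair}, the exact limit on the long-run share that a recovering index rule can preserve for responsive users in an overload. The results concern fluid models with one common price and undelayed measurements. Several interacting prices, measurement delays, and the fairness attainable by rules with memory under random arrivals remain to be studied.

\end{document}
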